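\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assB}{Assumption B}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vt}{\vartheta}
\newcommand{\est}{\widehat\vartheta_n}
\newcommand{\wZ}{\widetilde Z}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\tod}{\overset{\mathcal D}{\longrightarrow}}
\newcommand{\toas}{\overset{a.s.}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecc}{vec}
\DeclareMathOperator{\Var}{Var}

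\title{A short proof of the asymptotic normality of the Whittle estimator\\ for stationary state space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fasen-Hartmann and Mayer showed that the Whittle estimator for an equidistantly sampled L\'evy driven state space model is strongly consistent under second moments and asymptotically normal under fourth moments. We give a short proof of both results. By the state equation, the periodogram of the data is exactly a transformed periodogram of the noise, once two noise vectors are changed. Counting terms then shows that the score is a martingale with stationary increments plus a remainder of bounded expectation, and one application of the martingale central limit theorem gives the limit law. No truncation, iterated limit, mixing condition or Kalman filter is needed, and two derivatives of the parametrization suffice instead of three. We also correct the fourth-moment term of the limit covariance matrix, and show by an example that the correction is necessary.
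\end{abstract}

\section{Introduction}

Linear state space models in continuous time, and the multivariate CARMA processes which they describe, are standard tools in engineering and finance. Given a centered L\'evy process $L$ in $\R^d$ and matrices $A\in\R^{N\times N}$, $B\in\R^{N\times d}$ and $C\in\R^{m\times N}$, the state $X$ and the output $Y$ satisfy
\begin{equation}\label{model}
dX_t=AX_t\,dt+B\,dL_t,\qquad Y_t=CX_t .
\end{equation}
The three matrices and the covariance matrix of $L_1$ depend on a parameter $\vt\in\Theta\subset\R^r$. Its true value $\vt_0$ is to be estimated from stationary observations $Y_\Delta,\ldots,Y_{n\Delta}$, where $\Delta>0$ is fixed.

The method of \citet{Whittle} fits the spectral density $f_\vt$ of the sampled process to the periodogram
\begin{equation}\label{per}
I_n(\omega)=\frac1{2\pi n}\Big(\sum_{k=1}^nY_{k\Delta}e^{-ik\omega}\Big)\Big(\sum_{k=1}^nY_{k\Delta}e^{-ik\omega}\Big)^H
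=\frac1{2\pi}\sum_{|h|<n}\overline\Gamma_n(h)e^{-ih\omega}.
\end{equation}
Here $\overline\Gamma_n(h)=\overline\Gamma_n(-h)^\top=\frac1n\sum_{k=1}^{n-h}Y_{(k+h)\Delta}Y_{k\Delta}^\top$ for $0\le h<n$. With $\omega_j=\pi j/n$, the Whittle estimator $\est$ is any measurable minimizer over $\Theta$ of
\[
W_n(\vt)=\frac1{2n}\sum_{j=-n+1}^n\Big[\tr\big(f_\vt(\omega_j)^{-1}I_n(\omega_j)\big)+\log\det f_\vt(\omega_j)\Big].
\]
Its strong consistency and asymptotic normality are Theorems~1 and~2 of \citet{FM}. Our aim is a simpler proof of these two theorems. All references to that paper concern its arXiv version; the adjusted univariate estimator studied there is not considered.

The main difficulty is a central limit theorem for weighted sums of the periodogram. The classical treatment, found in \citet{Hannan} and \citet[Section~10.8]{BD}, starts from Bartlett's approximation of $I_n$ by the periodogram of the noise. In \citet{FM} this step produces eight error terms. Afterwards the weight function is truncated at lag $M$, the variance of the tail is estimated, a joint limit theorem for sample autocovariances is applied, and $M$ is sent to infinity. Bartlett's approximation also underlies the functional limit theorems of \citet{FM2} and the univariate results of \citet{GK}, who combine it with a limit theorem for quadratic forms. \citet{GS} approximate instead by finitely dependent sequences. Arguments based on strong mixing, as in \citet{SS} for the quasi maximum likelihood estimator and in \citet{BFS} for renewal sampling, assume moments of order $4+\delta$. For vector time series in discrete time, limit theorems for Whittle estimators with a fourth-cumulant term go back to \citet{Dunsmuir} and \citet{HT}.

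We replace the chain of approximations by an identity and a count. The identity \eqref{dft} is the state equation in the frequency domain. It is known in system identification, see \citet{PSV} and \citet{McKelvey}, and it turns a weighted periodogram sum into a quadratic form in the noise with two vectors changed. At lag $h$, this form and an explicit martingale differ in at most $2|h|+3$ products. This one observation controls the boundary effects, the discreteness of the frequency grid and the infinite past, and it uses only second moments. Martingale approximation of quadratic statistics is itself an established idea, see \citet{HH}, \citet{PS} and \citet{WS}. Our contribution is that, for the present model, the whole approximation reduces to this count.

The remaining steps follow classical lines. The law of large numbers for the periodogram rests on trigonometric approximation, as in \citet{Hannan} and \citet{FM}. The minimum of the limit of $W_n$ is located by the familiar inequality $\log x\le x-1$. This avoids the Riccati equation, the Kolmogorov--Szeg\H{o} formula and the quasi likelihood theory which \citet{FM} use at this point.

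One formula has to be changed. As printed in \citet{FM}, the limit covariance matrix is correct for $N=1$ but can be wrong for $N\ge2$. We prove the theorem with the corrected matrix, for all dimensions and without any additional assumption. Remark~\ref{rem:corr} gives the comparison and a counterexample to the printed formula.

Section~\ref{sec:prel} recalls the structure of the sampled process. Section~\ref{sec:whittle} contains the assumptions and the results, first on consistency and then on asymptotic normality. The proofs follow in Section~\ref{sec:proofs}. The only limit theorems we use are the ergodic theorem and the martingale central limit theorem, both stated in Section~\ref{sec:aux}.

\subsection*{Notation}
We write $M^\top$ and $M^H$ for the transpose and the conjugate transpose of a matrix $M$, $\vecc(M)$ for the vector of its stacked columns, $\otimes$ for the Kronecker product and $\Id$ for an identity matrix. Vectors carry the Euclidean norm and matrices the induced operator norm. Further, $\partial_\alpha=\partial/\partial\vt_\alpha$, the gradient $\nabla$ is a column vector, and $\nabla^2$ is the Hessian. For a continuous $2\pi$-periodic function $g$ of the frequency $\omega$, put $\|g\|_\infty=\sup_\omega\|g(\omega)\|$ and
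\[
\av{g}_n=\frac1{2n}\sum_{j=-n+1}^ng(\omega_j),\qquad \av{g}=\frac1{2\pi}\int_{-\pi}^\pi g(\omega)\,d\omega .
\]
Since $\av{\cdot}_n$ is a Riemann sum, $\|g_n-g\|_\infty\to0$ implies $\av{g_n}_n\to\av g$. The symbol $\equiv$ means congruence modulo $2n$. For $h\in\Z$, a geometric sum gives
\begin{equation}\label{orth}
\av{e^{ih\omega}}_n=\mathbf 1_{\{h\equiv0\}} .
\end{equation}

\section{Preliminaries}\label{sec:prel}

Fix $\vt\in\Theta$ and suppress it in the coefficients. Suppose that $A$ has its spectrum in the open left half-plane and that $(L_t)_{t\in\R}$ is a centered two-sided L\'evy process with $\Sigma_L=\E[L_1L_1^\top]$. The stationary solution of \eqref{model} is $X_t=\int_{-\infty}^te^{A(t-u)}B\,dL_u$, so that
\begin{equation}\label{acf}
\E[Y_tY_0^\top]=Ce^{At}\,\E[X_0X_0^\top]\,C^\top,\qquad t\ge0 .
\end{equation}
Splitting the integral at time $(k-1)\Delta$ yields the recursion
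\begin{equation}\label{state}
X_{k\Delta}=FX_{(k-1)\Delta}+Z_k,\qquad F=e^{A\Delta},\qquad Z_k=\int_{(k-1)\Delta}^{k\Delta}e^{A(k\Delta-u)}B\,dL_u .
\end{equation}
The noise $(Z_k)_{k\in\Z}$ is i.i.d.\ and centered, with covariance matrix
\begin{equation}\label{Sigma}
\Sigma=\int_0^\Delta e^{Au}B\Sigma_LB^\top e^{A^\top u}\,du ;
\end{equation}
see \citet[Proposition~3.6]{SS}. In \citet{FM}, $Z_k$ and $\Sigma$ are called $N_k^{(\Delta)}$ and $\Sigma_N^{(\Delta)}$. The integrand in \eqref{state} is bounded, so by the Burkholder--Davis--Gundy inequality $Z_1$ has a finite fourth moment whenever $L_1$ has.

The powers of $F$ decay geometrically, and $Y_{k\Delta}=\sum_{j\ge0}CF^jZ_{k-j}$. Hence the sampled output has the spectral density
\begin{equation}\label{spec}
f_\vt(\omega)=\frac1{2\pi}\Phi(e^{-i\omega})\,\Sigma\,\Phi(e^{-i\omega})^H,\qquad \Phi(z)=C(\Id-zF)^{-1}=\sum_{j\ge0}CF^jz^j .
\end{equation}
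From now on, quantities without a parameter refer to $\vt_0$ unless we say otherwise. In particular, $f=f_{\vt_0}$.

\section{The Whittle estimator}\label{sec:whittle}

\subsection{Consistency of the Whittle estimator}\label{sec:cons}

We work under the hypotheses of \citet{FM} and keep their labels.

\begin{assA}
The following conditions hold, (A2)--(A5) and (A7) for every $\vt\in\Theta$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(A1)] $\Theta\subset\R^r$ is compact.
\item[(A2)] The L\'evy process $L(\vt)$ is centered and square integrable, and $\Sigma_L(\vt)$ is positive definite.
\item[(A3)] Each eigenvalue $\lambda$ of $A(\vt)$ satisfies $\Re\lambda<0$.
\item[(A4)] $A,B,C,\Sigma_L$ are continuous on $\Theta$, and $C(\vt)$ has full rank $m$.
\item[(A5)] The transfer function $C(\vt)(z\,\Id-A(\vt))^{-1}B(\vt)$ has no representation of this form with a state dimension below $N$.
\item[(A6)] Distinct parameters give distinct spectral densities of the continuous-time output.
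\item[(A7)] Each eigenvalue $\lambda$ of $A(\vt)$ satisfies $|\Im\lambda|<\pi/\Delta$.
\end{itemize}
\end{assA}

Conditions (A5)--(A7) enter only through the next lemma. Its content is known, see \citet[Section~3]{SS}, but we include a direct proof.

\begin{lemma}\label{lem:model}
Under Assumption A:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] $f_\vt(\omega)$ is positive definite and jointly continuous in $(\omega,\vt)$;
\item[(b)] $f_{\vt_1}=f_{\vt_2}$ implies $\vt_1=\vt_2$.
\end{itemize}
\end{lemma}

The following law of large numbers serves both for $W_n$ and, later, for its Hessian. Its null set does not depend on the weights, so these may depend on the data.

\begin{proposition}\label{prop:lln}
Under Assumption A there is an event $\Omega_0$ of probability one on which
\[
\av{\tr(g_nI_n)}_n\longrightarrow\av{\tr(gf)}
\]
for all continuous $2\pi$-periodic $g_n,g:\R\to\CC^{m\times m}$ with $\|g_n-g\|_\infty\to0$.
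\end{proposition}

Together with the compactness of $\Theta$, these two statements give the first theorem.

\begin{theorem}\label{thm:cons}
Under Assumption A, $\est\toas\vt_0$ as $n\to\infty$.
\end{theorem}

\subsection{Asymptotic normality of the Whittle estimator}\label{sec:norm}

The limit law needs four more conditions.

\begin{assB}\mbox{}
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(B1)] $\Theta$ contains an open ball $U$ centered at $\vt_0$.
\item[(B2)] $\E\|L_1\|^4<\infty$.
\item[(B3)] $A,B,C,\Sigma_L$ are twice continuously differentiable on $U$.
\item[(B4)] For each $c\in\R^r\setminus\{0\}$, the function $\dot f_c=\sum_{\alpha=1}^rc_\alpha\partial_\alpha f_\vt|_{\vt=\vt_0}$ is not identically zero.
\end{itemize}
\end{assB}

These follow from Assumption B of \citet{FM}, which asks for three derivatives in (B3) and allows complex $c$ in (B4). By \eqref{Sigma}, \eqref{spec} and Lemma~\ref{lem:model}(a), the functions $f_\vt$ and $f_\vt^{-1}$ and their $\vt$-derivatives up to order two are continuous on $\R\times U$ and smooth in $\omega$. Differentiating the inverse and the logarithm of the determinant, we find the score
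\begin{equation}\label{score}
\partial_\alpha W_n(\vt)=-\av{\tr\big(\eta_{\alpha,\vt}(I_n-f_\vt)\big)}_n,\qquad
\eta_{\alpha,\vt}=f_\vt^{-1}(\partial_\alpha f_\vt)f_\vt^{-1}.
\end{equation}
By Theorem~\ref{thm:cons}, almost surely $\est\in U$ for all large $n$. In that case $\nabla W_n(\est)=0$, and therefore
\begin{equation}\label{taylor}
H_n\,\sqrt n\,(\est-\vt_0)=-\sqrt n\,\nabla W_n(\vt_0),\qquad
H_n=\int_0^1\nabla^2W_n\big(\vt_0+s(\est-\vt_0)\big)\,ds .
\end{equation}
We begin with the matrix $H_n$.

\begin{proposition}\label{prop:hess}
Under Assumptions A and B, $H_n\toas\Sigma_{\nabla^2W}$, where
\begin{equation}\label{hess}
\Sigma_{\nabla^2W}=\Big[\av{\tr\big(f^{-1}(\partial_\alpha f)f^{-1}(\partial_\beta f)\big)}\Big]_{\alpha,\beta=1,\ldots,r}.
\end{equation}
This matrix is positive definite.
\end{proposition}

We turn to the right-hand side of \eqref{taylor}. Call a continuous $2\pi$-periodic function $\eta:\R\to\CC^{m\times m}$ \emph{admissible} if
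\[
\eta(\omega)=\eta(\omega)^H=\eta(-\omega)^\top\qquad\text{and}\qquad\sum_{h\in\Z}|h|^{1/2}\big\|\av{\eta\,e^{ih\omega}}\big\|<\infty .
\]
For such $\eta$ define $q$ and its Fourier coefficients $b_h$ by
\begin{equation}\label{q}
q(\omega)=\frac1{2\pi}\Phi(e^{-i\omega})^H\eta(\omega)\Phi(e^{-i\omega})=\sum_{h\in\Z}b_he^{-ih\omega}.
\end{equation}
The function $q$ inherits both symmetries of $\eta$, so $b_h$ is real and $b_{-h}=b_h^\top$. Moreover,
\begin{equation}\label{summ}
\sum_{h\in\Z}(1+|h|)^{1/2}\|b_h\|<\infty,
\end{equation}
because this property is preserved under convolution and holds for the coefficients of each factor in \eqref{q}. The next lemma is the central step.

\begin{lemma}\label{lem:mart}
Suppose that Assumption A holds and that $\eta$ is admissible. Put
\begin{equation}\label{D}
D_k=Z_k^\top b_0Z_k-\tr(b_0\Sigma)+2\sum_{h\ge1}Z_k^\top b_hZ_{k-h}.
\end{equation}
Then, for every $n\ge1$,
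\[
n\av{\tr\big(\eta(I_n-f)\big)}_n=\sum_{k=1}^nD_k+R_n,\qquad
\E|R_n|\le3\,\E\|X_0\|^2\sum_{h\in\Z}\big(1+\min(|h|,n)\big)\|b_h\| .
\]
\end{lemma}

For smooth weights, such as those in \eqref{score}, the bound is uniform in $n$. Since the $D_k$ are stationary martingale differences, the lemma leads directly to a limit theorem. To state it, let
\begin{equation}\label{K}
\mathcal K=\E\big[Z_1Z_1^\top\otimes Z_1Z_1^\top\big]-\vecc(\Sigma)\vecc(\Sigma)^\top-2\,\Sigma\otimes\Sigma .
\end{equation}
Thus, for every real symmetric $N\times N$ matrix $M$,
\begin{equation}\label{Kform}
\vecc(M)^\top\mathcal K\vecc(M)=\Var(Z_1^\top MZ_1)-2\tr(M\Sigma M\Sigma).
\end{equation}

\begin{proposition}\label{prop:clt}
Under Assumptions A and (B2), every admissible $\eta$ satisfies
\[
\sqrt n\av{\tr\big(\eta(I_n-f)\big)}_n\tod\mathcal N(0,\Sigma_\eta),\qquad
\Sigma_\eta=2\av{\tr(\eta f\eta f)}+\vecc(b_0)^\top\mathcal K\vecc(b_0).
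\]
\end{proposition}

Applying this to the score gives the main theorem.

\begin{theorem}\label{thm:norm}
Suppose that Assumptions A and B hold. Let $G\in\R^{N^2\times r}$ have the columns
\[
\frac1{4\pi^2}\int_{-\pi}^\pi\vecc\big(\Phi(e^{-i\omega})^H\eta_{\alpha,\vt_0}(\omega)\Phi(e^{-i\omega})\big)\,d\omega,\qquad\alpha=1,\ldots,r,
\]
and put $\Sigma_{\nabla W}=2\,\Sigma_{\nabla^2W}+G^\top\mathcal KG$. Then, as $n\to\infty$,
\[
\sqrt n\,(\est-\vt_0)\tod\mathcal N(0,\Sigma_W),\qquad
\Sigma_W=\Sigma_{\nabla^2W}^{-1}\,\Sigma_{\nabla W}\,\Sigma_{\nabla^2W}^{-1}.
\]
\end{theorem}

\begin{remark}
If $L$ is a Brownian motion, then $Z_1$ is Gaussian and \eqref{Kform} vanishes. Hence $G^\top\mathcal KG=0$ and $\Sigma_W=2\,\Sigma_{\nabla^2W}^{-1}$.
\end{remark}

\begin{remark}\label{rem:corr}\mbox{}
\begin{itemize}
\item[(a)] Use $\vecc(M_1M_2M_3)=(M_3^\top\otimes M_1)\vecc(M_2)$ and $f(\omega)^\top=f(-\omega)$ to rewrite the formulas of \citet{FM}. Their equation (12) becomes our \eqref{hess}. Their equation (13) for $\Sigma_{\nabla W}$ becomes $2\,\Sigma_{\nabla^2W}+G^\top\mathcal K'G$ with
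\[
\mathcal K'=\E\big[Z_1Z_1^\top\otimes Z_1Z_1^\top\big]-3\,\Sigma\otimes\Sigma .
\]
So the two statements differ only in that one copy of $\Sigma\otimes\Sigma$ is replaced by $\vecc(\Sigma)\vecc(\Sigma)^\top$, and they agree for $N=1$. The discrepancy originates in the covariance matrix of $\vecc(Z_1Z_1^\top)$, a vector with mean $\vecc(\Sigma)$.

\item[(b)] Theorem~\ref{thm:norm} is false with $\mathcal K'$ in place of $\mathcal K$. Take $m=d=N=2$ and $-A=B=C=\Id$. Let $L(\vt)$ be a Brownian motion with $\Sigma_L(\vt)=\vt\,\Id$, where $\Theta=[1/2,2]$ and $\vt_0=1$. Then $\sqrt n(\est-1)$ has limit variance $1$, whereas $\mathcal K'$ gives $3/2$. We verify this at the end of Section~\ref{sec:proofs} without using Theorem~\ref{thm:norm}.
\end{itemize}
\end{remark}

\section{Proofs for the Whittle estimator in Section~\ref{sec:whittle}}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:cons}}

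\begin{proof}[Proof of Lemma~\ref{lem:model}]
(a) Continuity follows from \eqref{Sigma}, \eqref{spec}, (A3) and (A4). Fix any $\vt$ and suppress it. The span $\mathcal V$ of the columns of $B,AB,A^2B,\ldots$ is $A$-invariant and contains the range of $B$. Restricting $A$ and $C$ to $\mathcal V$ does not change the transfer function, so $\mathcal V=\R^N$ by (A5). If $v\in\R^N$ and $v^\top\Sigma v=0$, then $v^\top e^{Au}B=0$ on $[0,\Delta]$ by \eqref{Sigma} and (A2). Repeated differentiation at $u=0$ gives $v\perp\mathcal V$, that is, $v=0$. Thus $\Sigma$ is positive definite. Since $\Phi(e^{-i\omega})$ has rank $m$, so is $f_\vt(\omega)$.

(b) Consider the difference of the two autocovariance functions \eqref{acf}. Each of its entries has the form $\sum_\lambda p_\lambda(t)e^{\lambda t}$ for $t\ge0$, where the $p_\lambda$ are polynomials and $\lambda$ runs through the union of the spectra of $A(\vt_1)$ and $A(\vt_2)$. If $f_{\vt_1}=f_{\vt_2}$, this sum vanishes at $t=k\Delta$ for all $k\in\N_0$. By (A7) the nonzero numbers $e^{\lambda\Delta}$ are distinct, so the sequences $(k^je^{\lambda\Delta k})_{k\in\N_0}$, indexed by $(j,\lambda)$, are linearly independent. Hence all $p_\lambda$ vanish. The two continuous-time outputs thus have the same autocovariance function, and (A6) gives $\vt_1=\vt_2$.
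\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lln}]
Let $\Omega_0$ be the event that $\overline\Gamma_n(h)\to\E[Y_{h\Delta}Y_0^\top]$ for all $h\in\Z$. It has probability one by Lemma~\ref{lem:aux}(a). For fixed $h$ and $n>|h|$, \eqref{per} and \eqref{orth} show that on $\Omega_0$
\[
\av{e^{ih\omega}I_n}_n=\frac1{2\pi}\overline\Gamma_n(h)\longrightarrow\av{e^{ih\omega}f}.
\]
Hence $\av{\tr(pI_n)}_n\to\av{\tr(pf)}$ for every matrix trigonometric polynomial $p$, including $p=\Id$. Both $I_n$ and $f$ are positive semidefinite, and $|\tr(MP)|\le\|M\|\tr P$ for such matrices $P$. Replacing $g_n$ and $g$ by $p$ therefore gives
\[
\limsup_{n\to\infty}\big|\av{\tr(g_nI_n)}_n-\av{\tr(gf)}\big|\le2\,\|g-p\|_\infty\av{\tr f}.
\]
By the Weierstrass theorem the right-hand side can be made arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Fix an outcome in $\Omega_0$. If $\vt_n\to\vt$ in $\Theta$, then $f_{\vt_n}^{-1}$ and $\log\det f_{\vt_n}$ converge uniformly by Lemma~\ref{lem:model}(a). So Proposition~\ref{prop:lln} gives
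\[
W_n(\vt_n)\longrightarrow W(\vt):=\av{\tr(f_\vt^{-1}f)+\log\det f_\vt}.
\]
Let $\vt$ be the limit of a subsequence of $(\est)$. Passing to the limit in $W_n(\est)\le W_n(\vt_0)$ along this subsequence, we get
\[
0\ge W(\vt)-W(\vt_0)=\av{\tr M-m-\log\det M},\qquad M=f_\vt^{-1/2}ff_\vt^{-1/2}.
\]
The integrand is continuous and equals $\sum_{j=1}^m(x_j-1-\log x_j)$, where $x_j>0$ are the eigenvalues of $M(\omega)$. It is nonnegative and vanishes only where $M(\omega)=\Id$. Hence $f_\vt=f$, and $\vt=\vt_0$ by Lemma~\ref{lem:model}(b). As $\Theta$ is compact, $\est\to\vt_0$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:norm}}

\begin{proof}[Proof of Proposition~\ref{prop:hess}]
Differentiating \eqref{score} gives
\[
\partial_\beta\partial_\alpha W_n(\vt)=\av{\tr(\eta_{\alpha,\vt}\,\partial_\beta f_\vt)}_n-\av{\tr\big((\partial_\beta\eta_{\alpha,\vt})(I_n-f_\vt)\big)}_n .
\]
Fix an outcome in $\Omega_0$ and evaluate this along any sequence $\vt_n\to\vt_0$. The first term tends to the entry $(\alpha,\beta)$ of \eqref{hess}. The second tends to zero by Proposition~\ref{prop:lln}. Now choose for $\vt_n$ a point of the segment from $\vt_0$ to $\est$ at which $\|\nabla^2W_n-\Sigma_{\nabla^2W}\|$ is largest. This shows $H_n\to\Sigma_{\nabla^2W}$. Finally, for $c\in\R^r\setminus\{0\}$,
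\[
c^\top\Sigma_{\nabla^2W}\,c=\av{\tr\big((f^{-1/2}\dot f_cf^{-1/2})^2\big)}>0,
\]
because $f^{-1/2}\dot f_cf^{-1/2}$ is Hermitian, continuous and, by (B4), not identically zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
\textbf{Step 1: the identity.} Put
\[
\wZ_1=X_\Delta,\qquad\wZ_k=Z_k\quad(2\le k\le n),\qquad\wZ_{n+1}=-FX_{n\Delta}.
\]
By \eqref{state}, $(\Id-zF)\sum_{k=1}^nX_{k\Delta}z^k=\sum_{k=1}^{n+1}\wZ_kz^k$. With $z=e^{-i\omega}$ this gives
\begin{equation}\label{dft}
\sum_{k=1}^nY_{k\Delta}e^{-ik\omega}=\Phi(e^{-i\omega})\,u(\omega),\qquad u(\omega)=\sum_{k=1}^{n+1}\wZ_ke^{-ik\omega}.
\end{equation}
Consequently $n\tr(\eta I_n)=u^Hqu$, while $\tr(\eta f)=\tr(q\Sigma)$ by \eqref{spec}. We insert the series \eqref{q} and average by means of \eqref{orth}:
\begin{equation}\label{S}
n\av{\tr\big(\eta(I_n-f)\big)}_n=\sum_{h\in\Z}S_h-n\sum_{h\equiv0}\tr(b_h\Sigma),\qquad
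S_h=\sum_{\substack{1\le k,l\le n+1\\k-l\equiv h}}\wZ_k^\top b_h\wZ_l .
\end{equation}
Here $S_{-h}=S_h$, since $b_{-h}=b_h^\top$. For $h\ge0$ let $T_h=\sum_{k=1}^nZ_k^\top b_hZ_{k-h}$. Then $\sum_{k=1}^nD_k=\sum_{h\in\Z}T_{|h|}-n\tr(b_0\Sigma)$, and hence
\begin{equation}\label{R}
R_n=\sum_{h\in\Z}\big(S_{|h|}-T_{|h|}\big)-n\sum_{h\equiv0,\ h\ne0}\tr(b_h\Sigma).
\end{equation}

\textbf{Step 2: the count.} Fix $h\ge0$. The sum $T_h$ has $n$ terms. The sum $S_h$ has at most $n+1$, because $1,\ldots,n+1$ are distinct modulo $2n$ and so each $k$ admits at most one $l$. The terms $Z_k^\top b_hZ_{k-h}$ with $h+2\le k\le n$ occur in both sums and cancel. The number of terms left in $S_h-T_h$ is thus at most
\[
2n+1-2\max(n-h-1,0)\le2\min(h,n)+3 .
\]
Let $\sigma^2=\E\|X_0\|^2$. By stationarity and \eqref{state}, $\sigma^2=\E\|FX_0\|^2+\E\|Z_1\|^2$. So every $Z_k$ and every $\wZ_k$ has second moment at most $\sigma^2$, and the Cauchy--Schwarz inequality gives
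\[
\E|S_h-T_h|\le\big(2\min(h,n)+3\big)\,\sigma^2\|b_h\| .
\]
In the last sum of \eqref{R} we have $|h|\ge2n$, so $n|\tr(b_h\Sigma)|\le\min(|h|,n)\,\sigma^2\|b_h\|$. Summing both bounds over $h$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
The quotient $(1+\min(|h|,n))/\sqrt n$ is at most $1+|h|^{1/2}$ and tends to zero for each $h$. By Lemma~\ref{lem:mart}, \eqref{summ} and dominated convergence, $\E|R_n|/\sqrt n\to0$.

By (B2) and \eqref{summ}, $D_k$ is a square integrable function of $(Z_k,Z_{k-1},\ldots)$, and $\E[D_k\mid Z_{k-1},Z_{k-2},\ldots]=0$. So Lemma~\ref{lem:aux}(b) gives $n^{-1/2}\sum_{k=1}^nD_k\tod\mathcal N(0,\E D_1^2)$.

It remains to compute the variance. The variables $Z_1^\top b_hZ_{1-h}$, $h\ge0$, are uncorrelated, because the one with the larger lag is linear in a centered vector independent of the other factors. Therefore, by \eqref{Kform},
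\begin{align*}
\E D_1^2&=\Var(Z_1^\top b_0Z_1)+4\sum_{h\ge1}\tr(b_h\Sigma b_h^\top\Sigma)\\
&=\vecc(b_0)^\top\mathcal K\vecc(b_0)+2\sum_{h\in\Z}\tr(b_h\Sigma b_{-h}\Sigma).
\end{align*}
By \eqref{q} and \eqref{spec}, the last sum equals $\av{\tr(q\Sigma q\Sigma)}=\av{\tr(\eta f\eta f)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
For $c\in\R^r$ let $\eta=\sum_\alpha c_\alpha\eta_{\alpha,\vt_0}=f^{-1}\dot f_cf^{-1}$. This function is admissible. Indeed, its symmetries follow from $f_\vt(\omega)=f_\vt(\omega)^H=f_\vt(-\omega)^\top$, and its Fourier coefficients are $O(h^{-2})$ since it is smooth and periodic. Further, $\av{\tr(\eta f\eta f)}=c^\top\Sigma_{\nabla^2W}\,c$ and $\vecc(b_0)=Gc$. Hence \eqref{score} and Proposition~\ref{prop:clt} give
\[
-\sqrt n\,c^\top\nabla W_n(\vt_0)\tod\mathcal N(0,c^\top\Sigma_{\nabla W}\,c).
\]
By the Cram\'er--Wold device, $-\sqrt n\,\nabla W_n(\vt_0)\tod\mathcal N(0,\Sigma_{\nabla W})$. By Theorem~\ref{thm:cons} and Proposition~\ref{prop:hess}, with probability tending to one \eqref{taylor} holds and $H_n$ is invertible, and $H_n^{-1}\to\Sigma_{\nabla^2W}^{-1}$. Slutsky's lemma completes the proof.
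\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:corr}(b)]
The transfer function $(z+1)^{-1}\Id$ has rank two, which gives (A5). The parametrization is smooth and $f_\vt=\vt f$, so the other assumptions hold as well. Up to a term free of $\vt$,
\[
W_n(\vt)=Q_n/\vt+2\log\vt,\qquad Q_n=\av{\tr(f^{-1}I_n)}_n .
\]
Thus $\est$ is the point of $\Theta$ closest to $Q_n/2$. Since $\Phi$ is invertible, \eqref{dft} and \eqref{orth} give $Q_n=\frac1n\sum_{k=1}^{n+1}\wZ_k^\top\Sigma^{-1}\wZ_k$. The first and the last summand have bounded expectation. The others are i.i.d.\ $\chi_2^2$ variables, with mean $2$ and variance $4$. Hence $\sqrt n(\est-1)\tod\mathcal N(0,1)$.

On the other hand, $\Sigma_{\nabla^2W}=2$ and $G=\vecc(\Sigma^{-1})$. A $\chi^2_2$ variable has second moment $8$, so $G^\top\mathcal KG=8-4-4=0$ and $G^\top\mathcal K'G=8-6=2$. The resulting variances are $4/4=1$ for $\mathcal K$ and $6/4=3/2$ for $\mathcal K'$.
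\end{proof}

\section{Auxiliary results}\label{sec:aux}

We record the two classical limit theorems in the form in which they were used.

\begin{lemma}\label{lem:aux}
Let $(Z_k)_{k\in\Z}$ be i.i.d.\ random vectors and let $\xi_k=\psi(Z_k,Z_{k-1},\ldots)$ for a measurable real function $\psi$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] If $\E|\xi_1|<\infty$, then $n^{-1}\sum_{k=1}^n\xi_k\toas\E\xi_1$.
\item[(b)] If $\E\xi_1^2<\infty$ and $\E[\xi_1\mid Z_0,Z_{-1},\ldots]=0$, then $n^{-1/2}\sum_{k=1}^n\xi_k\tod\mathcal N(0,\E\xi_1^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
The sequence $(\xi_k)$ is stationary and ergodic. Part (a) is Birkhoff's ergodic theorem. Part (b) is the central limit theorem for stationary ergodic martingale differences of \citet{Billingsley} and \citet{Ibragimov}.
\end{proof}

\end{document}
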